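# The complexity of the geodesic Newton method without the central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Udrişte and Bercu bounded the number of geodesic Newton steps made by the logarithmic barrier algorithm for a convex program on a complete Riemannian manifold. They assume a bounded feasible region and a barrier function which is $k$-self-concordant along geodesics, $k\ge 1$.

We give a short self-contained proof of their bound. One inequality, proved along a single geodesic, controls both the final accuracy and the length of each outer iteration. Neither the central path nor quadratic convergence is used. The constants are smaller, and the tolerance $\tau=\frac1{\lambda k}$ is allowed for $\lambda\ge2$ instead of $\lambda\ge 2.9$. The bound for the outer iterations is rounded up to an integer, and we show that this is necessary.

**Mathematics Subject Classification:** 90C51, 90C25, 53C21.

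**Key words:** Riemannian convex programming, logarithmic barrier, self-concordance along geodesics, iteration complexity.

## 1 Preliminary Discussion

The self-concordant functions of Nesterov and Nemirovskii [7] were carried over to Riemannian manifolds in [9]. On this basis, and after the Euclidean model [2], Udrişte and Bercu obtained an explicit complexity bound for the logarithmic barrier algorithm [10, Theorems 12 and 14, Corollary 16]. This is the result we prove again.

The proof in [10] sums estimates along an infinite Newton sequence and then differentiates along the central path. It rests on a quadratic convergence theorem quoted from [9]. Hirai, Nieuwboer and Walter [3] point out that [9] does not account for the asymmetry of the third covariant derivative, and they prove quadratic convergence under a stronger form of self-concordance. Our proof needs only the condition along geodesics, which is the one stated in [10].

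The shortest related arguments known to us are Euclidean. The one in [1, §11.5] assumes that each outer iteration ends exactly on the central path. Inexact centering is treated, for linear objectives, in [5], [6, §4.2] and [8, §2.4]. These arguments also pass through the exact center. One shows that it exists, bounds its distance from the iterate $x$, proves a duality gap estimate and a parameter change estimate there, and carries each of them back to $x$.

We omit the center and join $x$ directly to an arbitrary strictly feasible point $y$. After an explicit short time, the barrier function is increasing along this geodesic, and this sign is all that the Lagrangian argument needs. The resulting inequality, Theorem 3, replaces statements 4–11 of [10], the duality gap bound quoted there, and the differentiation along the path.

The ingredients are classical. Lemmas 2 and 5 are the one-variable estimates of [7]; for manifolds see [3], [4], [9]. The radius $r$ below is the usual bound for the distance to the minimizer [6, §4.1]. The Lagrangian computation is modeled on the one made at an exact center in [1, §11.5]. For a linear objective in $\mathbf R^n$, the case $\sigma=1$ of Theorem 3 is the accuracy estimate of [6, §4.2]. Our contribution is to replace the center by an explicit point of the geodesic from $x$ to $y$, so that the separate estimates become one.

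Section 2 describes the program and the algorithm. Section 3 proves the main inequality, and Section 4 counts the iterations.

## 2 The logarithmic barrier algorithm in convex programming

On a complete connected Riemannian manifold $(M,g)$, consider the program

$$(P)\qquad z^*=\max\{f(x)\mid a_\alpha(x)\le0,\ \alpha=1,\dots,m,\ x\in M\},$$

with continuous data and feasible region $\mathcal F$. We work in the setting of [10]:

1) the set $\mathcal F^\circ=\{x\mid a_\alpha(x)<0 \text{ for all }\alpha\}$ is nonempty, bounded and totally convex, and its closure is $\mathcal F$;

2) on $\mathcal F^\circ$, the functions $-f,a_1,\dots,a_m$ are of class $C^2$ and convex along geodesics.

Total convexity and the closure property are automatic when the $a_\alpha$ are convex on $M$. The closure property, which is tacit in [10], serves only to give $z^*=\sup_{\mathcal F^\circ}f$. By the Hopf–Rinow theorem, $\mathcal F$ is compact and any two points of $\mathcal F^\circ$ are joined by a geodesic, which lies in $\mathcal F^\circ$.

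For $\mu>0$, the barrier function

$$\phi(x,\mu)=-\frac{f(x)}\mu-\sum_{\alpha=1}^m\ln(-a_\alpha(x))$$

tends to $+\infty$ at the boundary of $\mathcal F^\circ$, so its sublevel sets are compact. Its derivatives in $x$ are

$$d\phi=-\frac{df}\mu+\sum_{\alpha}\frac{da_\alpha}{-a_\alpha},\qquad 
\nabla^2\phi=-\frac{\nabla^2f}{\mu}+\sum_\alpha\left[\frac{\nabla^2a_\alpha}{-a_\alpha}+\frac{da_\alpha\otimes da_\alpha}{a_\alpha^2}\right].\tag{1}$$

As in [10], $\nabla^2\phi$ is assumed positive definite. We write $\|X\|=\nabla^2\phi(X,X)^{1/2}$, where the Hessian is taken at the base point of $X$ and for the current $\mu$. The Newton vector $N_\phi=N_\phi(x,\mu)$ is defined by $\nabla^2\phi(N_\phi,\cdot)=-d\phi$. Hence

$$d\phi(N_\phi)=-\|N_\phi\|^2,\qquad |d\phi(X)|\le\|N_\phi\|\,\|X\|.\tag{2}$$

**Logarithmic barrier algorithm**

*Data:* $\varepsilon>0$, $\tau>0$, $\theta\in(0,1)$, $\mu_0>0$, and $x_0\in\mathcal F^\circ$ with $\|N_\phi(x_0,\mu_0)\|\le\tau$.

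*Step 1:* Start from $(x,\mu)=(x_0,\mu_0)$.

*Step 2:* If $\mu\le\frac\varepsilon{4m}$, return $x$. Otherwise replace $\mu$ by $(1-\theta)\mu$.

*Step 3:* As long as $\|N_\phi(x,\mu)\|\ge\tau$, replace $x$ by the minimizer of $\phi(\cdot,\mu)$ among the points $\exp_x(tN_\phi)\in\mathcal F^\circ$, $t>0$. Then go to Step 2.

A reduction of $\mu$ followed by Step 3 is an *outer iteration*. Each replacement of $x$ is an *inner* (or *Newton*) *iteration*. The minimizer in Step 3 exists: on a compact sublevel set we have $\nabla^2\phi\ge cg$ with $c>0$, so $\phi$ cannot decrease forever along a geodesic. Whenever Step 2 is reached, $\|N_\phi(x,\mu)\|\le\tau$.

## 3 Properties of an approximately centered point

**Definition 1.** The function $\phi(\cdot,\mu)$ is *$k$-self-concordant along geodesics* if it is of class $C^3$ and

$$|\nabla^3\phi(X,X,X)|\le2k\|X\|^3$$

for every vector $X$ tangent to $\mathcal F^\circ$.

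The condition printed in [10, Definition 3] has $\sqrt{2k}$ in place of $2k$, so for $k\ge1$ it implies ours.

In this section we fix $k\ge1$ and a value of $\mu$ for which Definition 1 holds. For $\lambda>1$ we put

$$\tau=\frac1{\lambda k},\qquad r=\frac1{(\lambda-1)k},\qquad\text{so that}\qquad \frac r{1+kr}=\tau .$$

**Lemma 2.** *Let $\gamma:[0,T]\to\mathcal F^\circ$ be a geodesic with $\|\dot\gamma(0)\|=1$, and let $h(t)=\phi(\gamma(t),\mu)$. Then*

$$\frac t{1+kt}\le h'(t)-h'(0)\le\frac t{1-kt},$$

*where the upper bound requires $t<1/k$.*

*Proof.* Along a geodesic, $h''=\nabla^2\phi(\dot\gamma,\dot\gamma)>0$ and $h'''=\nabla^3\phi(\dot\gamma,\dot\gamma,\dot\gamma)$. By Definition 1, the derivative of $(h'')^{-1/2}$ has absolute value at most $k$. Since $h''(0)=1$, we get $h''(t)\ge(1+kt)^{-2}$ and, for $t<1/k$, $h''(t)\le(1-kt)^{-2}$. It remains to integrate. $\square$

For $\sigma\in[0,1]$ we define

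$$\Phi_\sigma=-\frac f\mu-(1-\sigma)\sum_\alpha\ln(-a_\alpha)=(1-\sigma)\,\phi(\cdot,\mu)-\sigma\,\frac f\mu .$$

This family contains both the objective and the next barrier function:

$$\Phi_1=-\frac f\mu,\qquad \Phi_\theta=(1-\theta)\,\phi\big(\cdot,(1-\theta)\mu\big).\tag{3}$$

**Theorem 3.** *Let $x\in\mathcal F^\circ$ satisfy $\|N_\phi(x,\mu)\|\le\tau$. Then, for all $y\in\mathcal F^\circ$ and $\sigma\in[0,1]$,*

$$\Phi_\sigma(x)-\Phi_\sigma(y)\le(1-\sigma)\frac{\tau r}2+\sigma r(\tau+\sqrt m)+\sigma^2m .$$

*Proof.* We may suppose $y\ne x$. Take a geodesic $\gamma:[0,T]\to\mathcal F^\circ$ from $x$ to $y$ with $\|\dot\gamma(0)\|=1$, and cut it at the point $\bar x=\gamma(t_0)$, where $t_0=\min(r,T)$. Put $h(t)=\phi(\gamma(t),\mu)$ and $p(t)=-f(\gamma(t))/\mu$, so that $\Phi_\sigma\circ\gamma=(1-\sigma)h+\sigma p$.

*From $x$ to $\bar x$.* By (2), $h'(0)\ge-\tau$. For $0\le t\le t_0$, Lemma 2 gives

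$$h'(t)\ge-\tau+\frac t{1+kr}=-\tau\Big(1-\frac tr\Big).\tag{4}$$

By (1) and the convexity of $-f$ and $a_\alpha$, the numbers $u_\alpha=da_\alpha(\dot\gamma(0))/(-a_\alpha(x))$ satisfy $\sum u_\alpha^2\le\|\dot\gamma(0)\|^2=1$. The convexity of $p$ and the Cauchy–Schwarz inequality now give

$$p'(t)\ge p'(0)=h'(0)-\sum_\alpha u_\alpha\ge-\tau-\sqrt m .$$

Integrating this inequality and (4) over $[0,t_0]\subset[0,r]$, we find

$$\Phi_\sigma(x)-\Phi_\sigma(\bar x)\le(1-\sigma)\frac{\tau r}2+\sigma r(\tau+\sqrt m).\tag{5}$$

*From $\bar x$ to $y$.* If $T\le r$, then $\bar x=y$ and we are done. Otherwise $t_0=r$, and $h'(r)\ge0$ by (4). The function

$$L=-\frac f\mu+\sum_\alpha\frac{a_\alpha}{-a_\alpha(\bar x)}$$

is convex and has the same differential as $\phi$ at $\bar x$. Thus $(L\circ\gamma)'(r)\ge0$, and so $L(y)\ge L(\bar x)$. With $w_\alpha=\sqrt{a_\alpha(y)/a_\alpha(\bar x)}$, this reads

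$$\frac{f(y)-f(\bar x)}\mu\le\sum_\alpha(1-w_\alpha^2).$$

Using $\ln w\le w-1$, we obtain

$$\begin{aligned}\Phi_\sigma(\bar x)-\Phi_\sigma(y)&=\frac{f(y)-f(\bar x)}\mu+2(1-\sigma)\sum_\alpha\ln w_\alpha\\
&\le\sum_\alpha\big[1-w_\alpha^2+2(1-\sigma)(w_\alpha-1)\big]\\
&=\sum_\alpha\big[\sigma^2-(w_\alpha-1+\sigma)^2\big]\le\sigma^2m .\end{aligned}$$

Adding (5) completes the proof. $\square$

## 4 Complexity analysis of the algorithm

We keep the hypotheses of Section 2 and the notation $\tau$, $r$ of Section 3. We assume that $\phi(\cdot,\mu)$ is $k$-self-concordant along geodesics, $k\ge1$, for each value of $\mu$ met by the algorithm. We also take $\varepsilon\le4m\mu_0$; otherwise no iteration is made, and the accuracy estimate below applies to $x_0$.

**Theorem 4.** *Let $\lambda\ge2$, and let $s\ge1$ be an integer. The algorithm stops after at most*

$$J=\left\lceil\frac1{\theta+\frac{\theta^2}2+\dots+\frac{\theta^s}s}\,\ln\frac{4m\mu_0}\varepsilon\right\rceil$$

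*outer iterations, and the point $x$ which it returns satisfies $z^*-f(x)\le\varepsilon$.*

*Proof.* Each outer iteration is finite by Theorem 6 below, whose proof is independent of this one. From $-\ln(1-\theta)\ge\theta+\dots+\theta^s/s$ we get $(1-\theta)^J\mu_0\le\varepsilon/(4m)$, which proves the first claim.

Apply Theorem 3 to the final pair $(x,\mu)$ with $\sigma=1$, and take the supremum over $y$. Since $r\le1$ and $\tau\le1$,

$$z^*-f(x)\le\mu\big[r(\tau+\sqrt m)+m\big]\le3m\mu\le\varepsilon.\qquad\square$$

**Lemma 5.** *Each inner iteration lowers $\phi(\cdot,\mu)$ by at least $\omega/k^2$, where $\omega=\frac1\lambda-\ln\left(1+\frac1\lambda\right)>0$.*

*Proof.* Let $\gamma(t)=\exp_x(tN_\phi/\|N_\phi\|)$, $h(t)=\phi(\gamma(t),\mu)$ and $t_1=\tau/(1+k\tau)<1/k$. By (2), $h'(0)=-\|N_\phi\|\le-\tau$. As long as $t\le t_1$ and $\gamma$ has not left $\mathcal F^\circ$, Lemma 2 gives

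$$h'(t)\le-\tau+\frac t{1-kt}\le0 .$$

Since $\phi$ tends to $+\infty$ at the boundary, it follows that $\gamma([0,t_1])\subset\mathcal F^\circ$. The search in Step 3 therefore gains at least

$$h(0)-h(t_1)\ge\int_0^{t_1}\Big(\tau-\frac t{1-kt}\Big)dt=\frac{k\tau-\ln(1+k\tau)}{k^2}=\frac\omega{k^2}.\qquad\square$$

**Theorem 6.** *For $\lambda>1$, the number of inner iterations in one outer iteration is at most*

$$K=\frac{k^2}\omega\left\{\frac{\tau r}2+\frac\theta{1-\theta}\Big[r(\tau+\sqrt m)+\theta m\Big]\right\}.$$

*For $\lambda>\lambda_0=\frac{3+\sqrt5}2$, the number $K$ does not exceed the bound of* [10, Theorem 14]*, namely*

$$K_0=\frac{k^2}E\left\{\frac{(\lambda-1)^4}{\lambda^2k^2(\lambda^2-3\lambda+1)(\lambda^2-\lambda+1)}+\frac\theta{(1-\theta)^2}\left[\frac{\sqrt m(\lambda^2k+1)(\lambda-1)}{\lambda^2k^2(\lambda^2-3\lambda+1)}+\theta m\right]\right\},$$

*where $E=\frac1{2\lambda^2}-\frac1{3\lambda^3}\pm\frac1{4\lambda^4}-\frac1{5\lambda^5}$. Both signs occur in* [10]*, and either may be taken.*

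*Proof.* Let $(x,\mu)$ be the pair just before $\mu$ is reduced, and let $y$ be the point reached after $j$ inner iterations. Lemma 5 and (3) give

$$j\,\frac\omega{k^2}\le\phi\big(x,(1-\theta)\mu\big)-\phi\big(y,(1-\theta)\mu\big)=\frac{\Phi_\theta(x)-\Phi_\theta(y)}{1-\theta}.$$

Theorem 3 with $\sigma=\theta$ yields $j\le K$.

Now let $\lambda>\lambda_0$, so that $\lambda>2$ and $\lambda^2-3\lambda+1>0$. We compare $K$ with $K_0$ term by term. We have $E>0$, and the alternating series for $\ln(1+1/\lambda)$ gives $\omega\ge E$. Also $\frac\theta{1-\theta}\le\frac\theta{(1-\theta)^2}$. Next, $r\le2\tau$ gives

$$\frac{\tau r}2\le\frac1{\lambda^2k^2}\le\frac{(\lambda-1)^4}{\lambda^2k^2\,[(\lambda-1)^4-\lambda^2]},$$

and $(\lambda-1)^4-\lambda^2=(\lambda^2-3\lambda+1)(\lambda^2-\lambda+1)$. Finally, $\tau\le\sqrt m/\lambda$ gives

$$\frac{r(\tau+\sqrt m)}{\sqrt m}\le\frac{\lambda+1}{k\lambda(\lambda-1)}\le\frac1{k(\lambda-2)}\le\frac{\lambda-1}{k(\lambda^2-3\lambda+1)}\le\frac{(\lambda^2k+1)(\lambda-1)}{\lambda^2k^2(\lambda^2-3\lambda+1)}.\qquad\square$$

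Multiplying the bounds of Theorems 4 and 6, we obtain the total.

**Corollary 7.** *For $\lambda\ge2$, the algorithm returns a point $x\in\mathcal F^\circ$ with $z^*-f(x)\le\varepsilon$ after at most $KJ$ Newton iterations. For $\lambda>\lambda_0$, and in particular in the range $\lambda\ge2.9$ of* [10, Corollary 16]*, their number is at most*

$$K_0\cdot\left\lceil\frac1{\theta+\frac{\theta^2}2+\dots+\frac{\theta^s}s}\,\ln\frac{4m\mu_0}\varepsilon\right\rceil .$$

**Remark 8.** The rounding is not written in [10], but it has to be understood there. Take $M=\mathbf R$, $f(x)=x$, $a_{1,2}(x)=\pm x-1$, $k=2$, $x_0=0$ and $\mu_0=1/(\sqrt2\,\tau)$. Then $\|N_\phi(0,\mu)\|=\tau\mu_0/\mu$. For every $\varepsilon<4m\mu_0$ the algorithm makes at least one outer and one inner iteration, whereas the unrounded bounds tend to $0$ as $\varepsilon\to4m\mu_0$. Also, the term $\theta^s/2$ in the statement of [10, Theorem 12] is a misprint for $\theta^s/s$, which appears in its proof and in [10, Corollary 16].
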